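# Accuracy After Model Selection With Many Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efron (2014) derived a delta-method standard error for a bagged estimator. His discussants asked whether it is consistent, and whether it survives a growing number of covariates. We answer both questions for the ideal $n$-out-of-$n$ bootstrap and arbitrary functions of the sample cross-product matrix, a class that includes $C_p$, best-subset, and Lasso estimators. The $d$-dimensional observations are assumed to satisfy a Poincaré inequality and a smoothness bound on their log density. We show that Efron's bootstrap covariances approximate the exact influences of the observations, with mean squared error of order $(d+\log^2 n)/n$ relative to the variability of a bootstrap replication. If that variability is comparable to the bagged estimator's and $d=o(n)$, the formula is asymptotically conservative on average, and it is consistent in mean square exactly when the bagged estimator is asymptotically linear. The condition $d=o(n)$ cannot be weakened, even for normal data. For functions of the sample mean the error bound does not involve $d$.

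KEY WORDS: Bagging; $C_p$; Efron–Stein inequality; Infinitesimal jackknife; Lasso; Poincaré inequality.

## 1. INTRODUCTION

A delta-method standard error is computed from derivatives, and it takes a separate argument to connect it with sampling variability. The usual argument is local linearity, which model selection destroys. This article supplies another one.

Suppose we observe $n$ cases, each consisting of a response and $d-1$ covariates. We select a submodel by $C_p$, fit it, and report a predicted value. Bagging (Breiman 1996) averages this prediction over bootstrap samples of the cases. Theorem 1 of Efron (2014) identifies the delta-method standard deviation of the average $s$ as

$$\widetilde{\rm sd}=\Big[\sum_{j=1}^n{\rm cov}_j^2\Big]^{1/2},\tag{1.1}$$

where ${\rm cov}_j$ is the bootstrap covariance between the prediction and the number of times case $j$ is drawn. That theorem does not compare (1.1) with the true standard deviation of $s$. Wang, Sherwood, and Li (2014) asked about consistency and about growing $d$, and Efron's rejoinder expressed doubt on the second point.

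Our main result compares ${\rm cov}_j$ with the exact influence of case $j$,

$$\Delta_j=s-E\{s\mid\text{all cases except the }j\text{th}\}.\tag{1.2}$$

Under a regularity condition on the distribution of the cases, but none on the selection rule beyond its being a function of the cross-product matrix,

$$E\sum_{j=1}^n({\rm cov}_j-\Delta_j)^2\le\text{const}\cdot\frac{d+\log^2n}{n}\,\tau^2 .\tag{1.3}$$

Here $\tau^2$ is the total variance of one bootstrap replication plus a small fourth-moment term. Since $E\sum\Delta_j^2\ge{\rm var}(s)$, this limits how far (1.1) can understate the truth on average, whether or not $s$ is nearly linear or nearly normal.

Section 2 gives the assumptions. Section 3 proves (1.3) and a dimension-free version for functions of the mean, and characterizes consistency. Section 4 shows that the order $d/n$ in (1.3) is attained, and that the formula can be too small once $d$ is proportional to $n$. Section 5 treats the parametric formula in the normal linear model. Remarks and deferred proofs are in Section 6.

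The closest earlier work is Peng, Mentch, and Stefanski (2026). They study the sampling bias of (1.1) and find serious underestimation for the bagged sample maximum, so some restriction on the statistic is necessary. They also prove consistency for subsampled ensembles that are nearly linear. Wager and Athey (2018) and Juergens (2025) likewise rely on subsampling and a dominant linear term. The intervals of RoyChowdhury and Lam (2026) use resamples of size $o(n^{1/4})$.

Wager, Hastie, and Efron (2014) present evidence that (1.1) is biased downward. Its competitor, the jackknife-after-bootstrap, is biased upward but needs more replications. Kabaila and Wijethunga (2019) analyze the parametric formula for two nested normal models. El Karoui and Purdom (2018) show that bootstrap variances of unbagged regression estimators fail when $d/n$ has a positive limit. I know of no earlier guarantee for (1.1) that covers full-size resamples and arbitrary selection rules of the present kind.

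Several ideas in the proof are borrowed. Johnson and Barron (2004) used the Poincaré inequality to show that projections of a function of a sum are close to linear. The vector-field bound in Remark A is of the kind used by Ball, Barthe, and Naor (2003). Lemma 1 exploits omitted observations, as does the stability theory of Soloff, Barber, and Willett (2024).

## 2. BAGGING A SELECTION-BASED ESTIMATOR

Let $y_1,\dots,y_n$ be iid from $F$ on $\mathbb R^d$, with $n\ge2$. The bootstrap counts $Y=(Y_1,\dots,Y_n)$ are independent of the data and multinomial, with $n$ draws on $n$ equally likely categories. We consider statistics whose bootstrap replication has the form

$$T=\varphi(G^*),\qquad G^*=\sum_{j=1}^nY_j\,\xi(y_j),\tag{2.1}$$

where $\varphi$ is any real measurable function and may depend on $n$ and $d$. There are two cases.

* *Regression:* $\xi(y)=xx'$ with $x=(1,y')'$. This includes least squares after best-subset or stepwise selection by $C_p$, AIC, or BIC. It also includes Lasso and SCAD estimates tuned by those criteria.
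* *Means:* $\xi(y)=y$. This includes thresholding a vector of sample means, or reporting its largest entry.

Write $E_*$ for bootstrap expectation with the data fixed, and $\|\cdot\|_r$ for the $L^r$ norm over all sources of randomness, with $\|\cdot\|=\|\cdot\|_2$. Then

$$s=E_*T,\qquad{\rm cov}_j=E_*\{(Y_j-1)T\}.$$

Put

$$\theta=Es,\qquad\sigma^2={\rm var}(s),\qquad\tilde\sigma^2=E\,\widetilde{\rm sd}^2 .$$

The letter $C$ denotes a positive absolute constant, which may change from line to line.

*Condition P($\kappa$), $\kappa\ge1$.* After some invertible affine change of coordinates, $F$ has mean zero and a density $e^{-V}$ with $V\in C^2(\mathbb R^d)$, and

$$\nabla^2V\preceq I,\qquad{\rm var}_F(g)\le\kappa\,E_F|\nabla g|^2\tag{2.2}$$

for all locally Lipschitz, square-integrable $g$.

Both classes (2.1) are affine invariant, so we work in these coordinates. Every nonsingular normal distribution satisfies P(1). Remark C gives nonnormal and misspecified regressions with $\kappa$ independent of $d$. The Poincaré inequality in (2.2) implies

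$$P\{g-Eg>u\sqrt\kappa\}\le3e^{-u}\tag{2.3}$$

for 1-Lipschitz $g$ (Bobkov and Ledoux 1997). In particular, $F$ has all moments.

We use the ANOVA decomposition of Efron and Stein (1981). Let $E_j$ integrate out $y_j$, let $D_j=1-E_j$, and put $E_J=\prod_{j\in J}E_j$. A square-integrable $U$ is the orthogonal sum of the components

$$U_A=\prod_{j\in A}D_j\prod_{j\notin A}E_j\,U,\qquad A\subseteq\{1,\dots,n\}.$$

These operators act on the data only, so they commute with $E_*$. Set $v_k=\sum_{|A|=k}\|s_A\|^2$. Since $\Delta_j=D_js$,

$$\sigma^2=\sum_{k\ge1}v_k,\qquad E\sum_j\Delta_j^2=\sum_{k\ge1}k\,v_k.\tag{2.4}$$

## 3. WHAT THE BOOTSTRAP COVARIANCES ESTIMATE

**Theorem 1.** *Suppose $F$ satisfies P($\kappa$) and $T$ has the form (2.1). Then*

$$E\sum_{j=1}^n({\rm cov}_j-\Delta_j)^2\le\epsilon^2\tau^2\tag{3.1}$$

*whenever $\tau$ is finite, where for an absolute constant $C$*

$$\begin{aligned}
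\epsilon^2&=C\kappa^2\,\frac{d+\log^2n}{n},&\tau^2&={\rm var}(T)+n^{-2}\|T-\theta\|_4^2&&\text{(regression)},\\
\epsilon^2&=C\kappa/n,&\tau^2&={\rm var}(T)&&\text{(means, any }d).
\end{aligned}$$

The proof closes this section. Note that ${\rm var}(T)$ equals $\sigma^2$ plus the expected bootstrap variance of the unsmoothed estimator. The triangle inequality and (2.4) give the following.

**Corollary 1.** *Under the assumptions of Theorem 1,*

$$\Big|\tilde\sigma-\Big[\sigma^2+\sum_{k\ge2}(k-1)v_k\Big]^{1/2}\Big|\le\epsilon\tau .\tag{3.2}$$

*In particular, $\sigma\le\tilde\sigma+\epsilon\tau$.*

So, up to the stated error, Efron's formula counts the $k$th-order part of the variance $k$ times.

**Corollary 2.** *Consider a sequence of problems as in Theorem 1 with $n\to\infty$, $\kappa$ bounded, $\sigma>0$, and $\tau=O(\sigma)$. In the regression case assume also $d=o(n)$. Then:*

*(a) $\liminf\tilde\sigma/\sigma\ge1$.*

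*(b) $\widetilde{\rm sd}/\sigma\to1$ in mean square if and only if $v_1/\sigma^2\to1$.*

*(c) If $v_1/\sigma^2\to1$, then $(s-\theta)/\widetilde{\rm sd}\to\mathcal N(0,1)$ in distribution.*

Remark B has the proof. No Lindeberg condition is needed in (c). Both alternatives in (b) occur. The sample mean is linear. A mean hard-thresholded on the $n^{-1/2}$ scale has a nonnormal bagged limit when the true mean is zero (Bühlmann and Yu 2002). For that statistic the formula is asymptotically conservative but not mean-square consistent.

The idea behind Theorem 1 is that an observation drawn twice should have about twice the effect of one drawn once. If $D_jT$ were exactly $Y_j$ times a quantity independent of $Y_j$, then

$$D_j{\rm cov}_j-\Delta_j=E_*\{(Y_j-2)D_jT\}\tag{3.3}$$

would be negligible, because $E_*Y_j(Y_j-2)=-1/n$. We show that this proportionality holds approximately once a small random fraction of the data has been integrated out.

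Two lemmas are needed. From here on, $E_*$ also averages over any auxiliary randomization independent of the data. Call $U$ *in-bag* if, for each value of the counts and auxiliary variables, it depends only on those $y_j$ with $Y_j\ge1$.

**Lemma 1.** *If $n\ge6$, $U$ is in-bag, and $w$ does not depend on the data, then*

$$\|E_*\{wU_A\}\|^2\le(2/3)^{|A|/2}\,\|w\|_4^2\,\|U_A\|^2.\tag{3.4}$$

*Proof.* The component $U_A$ vanishes unless $Y_j\ge1$ for all $j\in A$. Multinomial counts are negatively associated (Joag-Dev and Proschan 1983), so this event has probability at most $\{1-(1-1/n)^n\}^{|A|}\le(2/3)^{|A|}$. Apply the Cauchy–Schwarz inequality twice. □

**Lemma 2.** *Assume P($\kappa$). Let $G=\sum_{i=1}^{2q}\xi(y_i)$, and let $f$ be smooth and bounded with bounded gradient. For every $z\in\mathbb R^d$ and every unit vector $u\in\mathbb R^d$,*

$$\big\langle E\nabla f(G),\,\partial_u\xi(z)\big\rangle^2\le\frac{C\,\omega(z)}{q}\,Ef(G)^2.\tag{3.5}$$

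*For means, $\omega=1$. For regression, $\omega(z)=\kappa+|z|^2$, and we require $q\ge2d+16$.*

In the regression case, gradients are taken in the space of symmetric matrices with the trace inner product. Lemma 2 is proved in Remark A.

*Proof of Theorem 1.* The left side of (3.1) is continuous in $T\in L^2$ and is unchanged when a constant is added to $T$. Smooth compactly supported functions are dense in $L^2$ and $L^4$ of the law of $G^*$. It therefore suffices to prove (3.1) for such $\varphi$, with the uncentered moments $\|T\|^2$ and $\|T\|_4^2$ in the definition of $\tau^2$.

Bessel's inequality gives $\sum{\rm cov}_j^2\le E_*T^2$. Also $\sum kv_k\le C\|T\|^2$, by (3.4) if $n\ge6$ and trivially otherwise. So the left side of (3.1) is always at most $C\|T\|^2$. We may thus assume $n\ge200$ and, in the regression case, $q\ge2d+16$, where $q=\lfloor n/200\rfloor$.

Let $H_j$ denote the quantity (3.3). Then ${\rm cov}_j-\Delta_j$ is the orthogonal sum of $E_j{\rm cov}_j$ and $H_j$.

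*Step 1: the terms $E_j{\rm cov}_j$.* Let $|A|=k<n$. Because the data are iid, $T_A$ is unchanged by permuting the counts outside $A$. Hence for every $j\notin A$,

$$({\rm cov}_j)_A=E_*\{wT_A\},\qquad w=\frac{\sum_{i\notin A}(Y_i-1)}{n-k}=-\frac{\sum_{i\in A}(Y_i-1)}{n-k}.$$

Here $\|w\|_4\le Ck/(n-k)$. Using (3.4) and $1/(n-k)\le(k+1)/n$,

$$\sum_j\|E_j{\rm cov}_j\|^2\le\frac Cn\sum_A|A|^2(|A|+1)(2/3)^{|A|/2}\|T_A\|^2\le\frac Cn\|T\|^2.\tag{3.6}$$

*Step 2: integrating out a random set.* Let $J$ contain each index with probability $1/12$, independently across indices and of everything else. For in-bag $U$ and a weight $w$ not depending on the data, define

$$\mathcal K(w,U)=\sum_A(12/11)^{|A|}E_*\{wU_A\}.$$

Since $(12/11)^2(2/3)^{1/2}<1$, Lemma 1 and orthogonality give

$$\|\mathcal K(w,U)\|\le\|w\|_4\|U\|.\tag{3.7}$$

Put $U_j=D_jE_JT$. This is in-bag, and it vanishes if $j\in J$ or $Y_j=0$. Its $A$th component is $T_A$ if $j\in A$ and $A\cap J=\emptyset$, and is zero otherwise. Therefore

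$$\Delta_j=\mathcal K(1,U_j),\qquad H_j=\mathcal K(Y_j-2,U_j),\tag{3.8}$$

and

$$\sum_j\|U_j\|^2=\sum_A|A|(11/12)^{|A|}\|T_A\|^2\le C\|T\|^2.\tag{3.9}$$

Call $i$ a *singleton* if $Y_i=1$. Let $\chi_j$ be the indicator that $j\notin J$ and that $J\cup\{j\}$ contains at least $n/40$ singletons. Put $\bar\chi_j=1\{j\notin J\}-\chi_j$.

The number of singletons in $J$ has mean at least $n/(12e)>n/33$. It changes by at most 2 when one bootstrap draw or one membership in $J$ is changed. By the bounded differences inequality,

$$E\bar\chi_j\le e^{-n/C}.\tag{3.10}$$

Define

$$L_j=\big\langle E_jE_J\nabla\varphi(G^*),\ \xi(y_j)-E\xi\big\rangle .$$

Let $e_j=U_j/Y_j-L_j$ when $\chi_j=1$ and $Y_j\ge1$, and let $e_j=0$ otherwise. Then $Y_jL_j$ and $e_j$ are in-bag, and

$$\chi_jU_j=\chi_jY_jL_j+Y_je_j.\tag{3.11}$$

*Step 3: the proportional term cancels.* When $\chi_j=1$, put

$$a_j=\sum_{i\in J\cup\{j\}}Y_i(Y_i-2)\Big/\sum_{i\in J\cup\{j\}}Y_i,$$

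and otherwise put $a_j=0$. Fix $J$ and the data. The quantities $\chi_j$, $a_j$, and $(L_j)_A$ are invariant under permutations of the counts in $J\cup\{j\}$. For $L_j$ this holds because all the corresponding observations have been integrated out of the gradient.

The average of $Y_j(Y_j-2-a_j)$ over these permutations is zero when $\chi_j=1$. Since the counts are exchangeable,

$$\mathcal K\big(\chi_j(Y_j-2-a_j),\,Y_jL_j\big)=0 .$$

Combining this with (3.8) and (3.11),

$$H_j=\mathcal K\big(a_j+\bar\chi_j(Y_j-2),\,U_j\big)+\mathcal K\big(Y_j(Y_j-2-a_j),\,e_j\big).\tag{3.12}$$

The denominator of $a_j$ is at least $n/40$ when $\chi_j=1$. Given $J$, its numerator has mean in $[-1,0]$. The numerator is the difference of $\sum Y_i(Y_i-1)$ and $\sum Y_i$, each a sum of negatively associated variables with bounded eighth moments.

The expectation of a convex function of such a sum is at most its value for independent summands with the same marginals (Shao 2000). Hence $\|a_j\|_8\le Cn^{-1/2}$. By (3.10), the two weights in (3.12) have $L^4$ norms at most $Cn^{-1/2}$ and $C$, respectively. So (3.7) and (3.9) give

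$$\sum_j\|H_j\|^2\le\frac Cn\|T\|^2+C\sum_j\|e_j\|^2.\tag{3.13}$$

*Step 4: the remainder.* Let $\Omega$ be the event that $J$ contains at least $4q$ singletons. It holds whenever some $\chi_j=1$, because $4q+1\le n/40$. On $\Omega$, choose a set $S$ of $2q$ of these singletons uniformly at random.

Fix $Y,J,S$ with $\chi_j=1$ and $Y_j\ge1$. The derivative of $e_j$ with respect to $y_j$ in direction $u$ is

$$\big\langle D_jE_J\nabla\varphi(G^*),\ \partial_u\xi(y_j)\big\rangle .$$

Hold the observations outside $J$ fixed, and define

$$f(M)=D_jE_{J\setminus S}\,\varphi\Big(M+\sum_{i\notin S}Y_i\xi(y_i)\Big),\qquad G_S=\sum_{i\in S}\xi(y_i).$$

Then $f(G_S)=D_jE_{J\setminus S}T$ and $E_S\nabla f(G_S)=D_jE_J\nabla\varphi(G^*)$. Lemma 2 holds for every unit $u$, so

$$|\nabla_{y_j}e_j|^2\le\frac{C\omega(y_j)}n\,E_S(D_jE_{J\setminus S}T)^2.$$

Since $E_je_j=0$, the Poincaré inequality in $y_j$ yields

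$$\|e_j\|^2\le\frac{C\kappa}n\,E\big\{1_\Omega\,\omega(y_j)\,(D_jE_{J\setminus S}T)^2\big\}.\tag{3.14}$$

Given $Y$ and $J$ in $\Omega$, the probability that $A\cap J\subseteq S$ is at most $2^{-|A\cap J|}$. The expectation of this bound over $J$ is $(23/24)^{|A|}$. Thus

$$\sum_jE\big\{1_\Omega(D_jE_{J\setminus S}T)^2\big\}\le\sum_A|A|(23/24)^{|A|}\|T_A\|^2\le C\|T\|^2.\tag{3.15}$$

For means, this already gives $\sum\|e_j\|^2\le C\kappa\|T\|^2/n$.

For regression, put $Z=(|y_j|/\sqrt\kappa-\sqrt d)_+$. Since $E|y_j|^2\le\kappa d$, (2.3) gives $P\{Z>u\}\le3e^{-u}$. Therefore

$$\omega(y_j)\le C\kappa(d+\log^2n)+2\kappa Z^21\{Z>16\log n\},$$

and the last term has $L^2$ norm at most $C\kappa n^{-4}$. In (3.14), treat the first term by (3.15). Treat the second by Cauchy–Schwarz and $\|1_\Omega D_jE_{J\setminus S}T\|_4\le2\|T\|_4$. The result is

$$\sum_j\|e_j\|^2\le C\kappa^2\,\frac{d+\log^2n}n\,\big(\|T\|^2+n^{-2}\|T\|_4^2\big).\tag{3.16}$$

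Together with (3.6) and (3.13), these bounds prove the theorem. □

## 4. THE CRITICAL DIMENSION

The restriction on $d$ in the regression case is real.

**Theorem 2.** *Let $F=\mathcal N(0,I_d)$, with $n\ge8$ and $2\le d\le n-2$. Put $W=\sum_jY_jy_jy_j'$ and $Q=(W^2-2nW)_{12}$, and define $\tau$ as in the regression case of Theorem 1.*

*(a) For $T=Q$,*

$$E\sum_j({\rm cov}_j-\Delta_j)^2\ge\frac{d}{Cn}\,\tau^2 .$$

*(b) For $T=W_{12}-Q/(6n)$, we have $n/C\le\sigma^2\le\tau^2\le Cn$ and*

$$\sigma^2-\tilde\sigma^2\ge\frac{d+2}6-C .$$

Part (a) shows that the rate in (3.1) is optimal for $\log^2n\le d\le n-2$ and bounded $\kappa$. Part (b) shows that Corollary 2(a) fails for some statistic whenever $d/n$ does not tend to zero. (If $d>n-2$, use only $n-2$ coordinates.)

*Proof.* Write

$$\eta_j=y_jy_j'-I,\quad b_j=y_{j1}y_{j2},\quad r_j=(|y_j|^2-d-4)\,b_j,\quad u_{ij}=(\eta_i\eta_j+\eta_j\eta_i)_{12}.$$

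Expanding $W^2$ and using $\sum Y_j=n$ gives

$$Q=\sum_jY_j^2\{(d+2)b_j+r_j\}+\sum_{i<j}Y_iY_ju_{ij}.\tag{4.1}$$

We have $Eb_j^2=1$, and under the law weighted by $b_j^2$ the variable $|y_j|^2$ is $\chi^2_{d+4}$. Hence $Eb_jr_j=0$ and $Er_j^2=2(d+4)$. Also $E_iu_{ij}=E_ju_{ij}=0$. The distinct entries of $\eta_j$ are uncorrelated, with variance 2 on the diagonal and 1 off it, which gives $Eu_{ij}^2=2(d+2)$. Thus all the $b_j$, $r_j$, and $u_{ij}$ are centered and mutually orthogonal, and

$$E(Q^2\mid Y)\le Cd^2\sum Y_j^4+Cd\Big(\sum Y_j^2\Big)^2.$$

The right side has $L^2$ norm at most $Cn^2d$. Given $Y$, the statistic $Q$ is a polynomial of degree 4 in normal variables, so by hypercontractivity its conditional $L^4$ norm is at most 9 times its conditional $L^2$ norm. Therefore $\|Q\|_4^2\le Cn^2d$. Similarly $\|W_{12}\|_4^2\le Cn$.

For (a), the coefficient of $b_j$ in (3.3) is

$$(d+2)\,E_*\{(Y_j-2)Y_j^2\}=(d+2)(1-4/n+2/n^2)\ge(d+2)/2.$$

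The total squared error is therefore at least $n(d+2)^2/4$, while $\tau^2\le Cn^2d$.

For (b), the bound $\tau^2\le Cn$ follows from the moment bounds above. Put $\gamma=(d+2)/n\le1$. Up to errors $O(1/n)$, and for $i\ne j$,

$$E_*Y_j^2=2,\qquad E_*(Y_j-1)Y_j=1,\qquad E_*(Y_j-1)Y_j^2=3,$$

$$E_*Y_iY_j=1,\qquad E_*(Y_j-1)Y_iY_j=1.$$

The terms in $r_j$ contribute $O(1)$ to both $\sigma^2$ and $\tilde\sigma^2$. By (3.6), the terms $E_j{\rm cov}_j$ contribute $O(1)$ to $\tilde\sigma^2$. Hence, uniformly in $d$,

$$\sigma^2=n\{(1-\gamma/3)^2+\gamma/36\}+O(1),\qquad\tilde\sigma^2=n\{(1-\gamma/2)^2+\gamma/18\}+O(1).$$

The difference is $n\gamma(11-5\gamma)/36+O(1)\ge n\gamma/6-C$. Finally, the terms in $b_j$ alone give $\sigma^2\ge4n/9$. □

## 5. THE PARAMETRIC FORMULA

Efron's Theorem 2 concerns the parametric bootstrap in an exponential family with sufficient statistic $\hat\beta$. Its estimate can be written

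$$\widetilde{\rm sd}^2={\rm cov}_*'\,\hat V^{-1}{\rm cov}_*=\nabla s(\hat\beta)'\,\hat V\,\nabla s(\hat\beta),\tag{5.1}$$

where $\hat V$ is the covariance matrix of $\hat\beta$ under the fitted model. In a normal model with known covariance, the Gaussian Poincaré inequality immediately gives $\sigma\le\tilde\sigma$. When the error variance is estimated, the threshold of Section 4 reappears with an exact constant.

**Theorem 3.** *Consider the normal linear model with $n$ observations, a fixed design of rank $p<n-2$, and unknown coefficients and error variance. Let $t(\hat\beta)$ be integrable under every member of the family, and suppose its parametric bagged version $s$ has finite variance $\sigma^2$. Then*

$$E\,\widetilde{\rm sd}^2\ge\frac{n-p-2}{n}\,\sigma^2.\tag{5.2}$$

*If $p<n-4$, equality holds when $t$ is the reciprocal of the residual sum of squares.*

*Proof.* We apply the inequality of Brascamp and Lieb (1976); see also Bobkov and Ledoux (2000). For a density $e^{-\Psi}$ on an open convex set with $\nabla^2\Psi\succ0$, it states that ${\rm var}(s)\le E\{\nabla s'(\nabla^2\Psi)^{-1}\nabla s\}$.

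Take $\hat\beta=(b,m)$, where $b$ holds the orthonormal coordinates of the fitted vector and $m$ is the sum of squared responses. The residual sum of squares is $R=m-|b|^2$. Put $\nu=n-p$. On the convex set $\{R>0\}$, the density of $\hat\beta$ has $\Psi=-(\nu/2-1)\log R$ plus an affine function.

The Legendre transform of the cumulant function is $-(n/2)\log R$ plus an affine function, and its Hessian is $\hat V^{-1}$. Hence $\nabla^2\Psi=\{(\nu-2)/n\}\hat V^{-1}$, which proves (5.2).

If $t=1/R$, then $s$ is a constant multiple of $1/R$. For $s=1/R$, formula (5.1) equals $2/(nR^2)$. With unit error variance its expectation is $2/\{n(\nu-2)(\nu-4)\}$, while ${\rm var}(1/R)=2/\{(\nu-2)^2(\nu-4)\}$. The ratio is $(\nu-2)/n$, and it does not depend on the error variance. □

## 6. REMARKS AND DEFERRED PROOFS

**A. Proof of Lemma 2.** Consider a density $e^{-\Psi}$ on a Euclidean space, with $\Psi\in C^2$ and $\nabla^2\Psi\preceq I$. Let $h$ be a smooth compactly supported vector field with Jacobian $\dot h$, and put $\delta=h\cdot\nabla\Psi-{\rm div}\,h$. Integration by parts gives

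$$E\,h\cdot\nabla g=E\,g\delta,\qquad E\delta^2=E\{h'\nabla^2\Psi\,h+{\rm tr}(\dot h^2)\}.$$

So, for smooth $g$ with $g$ and $\nabla g$ square integrable,

$$(E\,h\cdot\nabla g)^2\le Eg^2\cdot E\big(|h|^2+|\dot h|_F^2\big),\tag{6.1}$$

where $|\cdot|_F$ is the Frobenius norm.

Cutting off at infinity extends (6.1) to every smooth $h$ for which the right side is finite. It also extends to $h$ that is smooth only off a proper linear subspace, provided $E|h|^2/r^2<\infty$, where $r$ is the distance to that subspace. Indeed, a cutoff at distance of order $\varepsilon$ adds to $\dot h$ a term of mean square at most $CE\{|h|^2r^{-2};\,r\le2\varepsilon\}$, which tends to zero.

Split the $2q$ observations into two blocks of size $q$. Within one block let $\zeta=(u'y_i)_i\in\mathbb R^q$. Condition on the components of these observations orthogonal to $u$, and on the other block. The conditional density of $\zeta$ satisfies the hypothesis of (6.1). We apply (6.1) to $g=f(G)$ and then remove the conditioning by Cauchy–Schwarz.

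For means, the constant field $h=\mathbf 1/q$ has $h\cdot\nabla_\zeta g=u'\nabla f(G)$ and $|h|^2=1/q$. This proves (3.5).

For regression, let $X$ be the matrix with rows $(1,y_i')$ from the block in use. Put $M=X'X$ and $\tilde u=(0,u')'$. Then

$$h\cdot\nabla_\zeta g=2\,\tilde u'\nabla f(G)\,X'h,\qquad\langle\nabla f(G),\partial_u\xi(z)\rangle=2\,\tilde u'\nabla f(G)\,(1,z')'.\tag{6.2}$$

We first show that for every $v=(0,c')'$ with $c\in\mathbb R^d$,

$$E(v'M^{-1}v)^2\le C|v|^4/q^2.\tag{6.3}$$

Take $|c|=1$. Then $1/(v'M^{-1}v)$ is the squared distance from $(c'y_i)_i$ to the $d$-dimensional space spanned by $\mathbf 1$ and the data coordinates orthogonal to $c$. Conditional on those coordinates, it is the squared length of a projection of dimension $\nu=q-d\ge q/2\ge8$.

Let $\pi$ be the density of that projection. The function $\pi(a)e^{|a|^2/2}$ is log-convex, being an integral of log-convex functions. Integrating a supporting-hyperplane lower bound for its logarithm shows that $\pi\le(2\pi_0)^{-\nu/2}$, where $\pi_0=3.14\ldots$. A ball of squared radius $\rho$ has volume at most $(2\pi_0e\rho/\nu)^{\nu/2}$. Hence

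$$P\{1/(v'M^{-1}v)\le\rho\}\le(e\rho/\nu)^{\nu/2},$$

and integration gives (6.3).

In the first block take $h=XM^{-1}v$, so that $X'h=v$ and $|h|^2=v'M^{-1}v$. Differentiating with respect to $\zeta$,

$$\dot h=(\tilde u'M^{-1}v)(I-XM^{-1}X')-XM^{-1}\tilde u\,h'.$$

The two terms have orthogonal ranges, so

$$|\dot h|_F^2\le q\,(\tilde u'M^{-1}\tilde u)(v'M^{-1}v).$$

The field is smooth off a subspace whose distance $r$ from $\zeta$ satisfies $r^{-2}=\tilde u'M^{-1}\tilde u$. By (6.3), the cutoff condition holds and $E(|h|^2+|\dot h|_F^2)\le C|v|^2/q$. Writing $E^{(1)}$ for expectation over the first block, we obtain

$$\{E^{(1)}\tilde u'\nabla f(G)v\}^2\le\frac{C|v|^2}q\,E^{(1)}f(G)^2.\tag{6.4}$$

It remains to handle the intercept. Let $\bar y$ be the mean of the second block, and write

$$(1,z')'=(1,\bar y')'+(0,(z-\bar y)')'.$$

The field $h=\mathbf 1/q$ in the second block has $X'h=(1,\bar y')'$. So the first summand contributes at most $q^{-1/2}\|f(G)\|$ to the expectation of the second expression in (6.2). For the other summand, apply (6.4) conditionally on the second block and then use Cauchy–Schwarz. Since $E|z-\bar y|^2\le|z|^2+\kappa d/q\le\omega(z)$, this proves (3.5). □

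**B. Proof of Corollary 2.** Rescale so that $\sigma=1$. Then $\epsilon\tau\to0$, and (a) follows from (3.2). If $\widetilde{\rm sd}\to1$ in mean square, then $\tilde\sigma\to1$, and (3.2) forces $v_1\to1$.

Conversely, suppose $v_1\to1$, and write $s_{\{j\}}=g(y_j)$. Lemma 1 gives $v_k\le(2/3)^{k/2}\tau^2$, so $\sum_{k\ge2}kv_k\to0$ by dominated convergence. With Theorem 1, this yields

$$\Big\|s-\theta-\sum_jg(y_j)\Big\|\to0,\qquad E\sum_j\{{\rm cov}_j-g(y_j)\}^2\to0.\tag{6.5}$$

Let $g_0$ be the $L^2(F)$ projection of $g$ on the centered polynomials of degree at most 2. For smooth compactly supported $\varphi$, (3.8) and (3.11) give

$$\Delta_j=\mathcal K(\chi_j,Y_jL_j)+\mathcal K(Y_j,e_j)+\mathcal K(\bar\chi_j,U_j).$$

The $\{j\}$ component of the left side is $g(y_j)$. That of the first term on the right is a centered polynomial of degree at most 2. Bounding the other two terms as in Section 3 gives

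$$n\|g-g_0\|^2\le C\epsilon^2\tau^2.$$

This extends to all $\varphi$ by the density and centering argument used there. So (6.5) holds with $g_0$ in place of $g$, and $nEg_0^2\to1$.

We next bound the kurtosis of $g_0$. Let $B$ be its constant Hessian and put $m=E|\nabla g_0|^2$. Applying (6.1) to linear functions and constant fields shows that ${\rm cov}(y_1)\succeq I$, and so $|B|_F^2\le m$. Applying (6.1) to $g_0$ with $h=\nabla g_0$ then gives $m\le2Eg_0^2$. The Poincaré inequality for $|\nabla g_0|^2$ and for $g_0^2$ gives

$$E|\nabla g_0|^4\le(1+4\kappa)m^2,\qquad Eg_0^4\le(Eg_0^2)^2+4\kappa\,(Eg_0^4)^{1/2}(E|\nabla g_0|^4)^{1/2}.$$

Hence $Eg_0^4\le C\kappa^3(Eg_0^2)^2=O(n^{-2})$.

It follows that $\sum g_0(y_j)^2\to1$ in mean square, and that $\sum g_0(y_j)\to\mathcal N(0,1)$ by Lyapunov's theorem. With (6.5), this proves (b) and (c). □

**C. Distributions satisfying the condition.** If $\nabla^2V\preceq\beta I$ and $F$ has Poincaré constant $\kappa_0$, rescaling gives P($\beta\kappa_0$). Both parts of (2.2) are preserved by products. Thus every invertible affine image of a vector of independent logistic variables qualifies, with an absolute $\kappa$.

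The linear model need not be correct. Let the covariate vector $c$ be standard normal, and let the response be $\mu(c)$ plus independent standard logistic noise. Suppose $\mu\in C^2$, with $|\nabla\mu|$ and the operator norm of $\nabla^2\mu$ at most $K$. Then $\nabla^2V$ is bounded, because the logistic log density has bounded first and second derivatives. Also, $F$ is a Lipschitz image of a product distribution with an absolute Poincaré constant. So $\kappa$ depends only on $K$.

**D. Scope.** All the results concern the ideal bootstrap. Monte Carlo corrections are treated by Efron (2014, Remark J) and by Wager, Hastie, and Efron (2014). The constant in Theorem 1 has not been optimized. Theorem 2 establishes sharpness of the rate in (3.1) and of the threshold $d=o(n)$, but not of the rate in (3.2).

Condition P($\kappa$) excludes discrete covariates and covariates that are functions of one another, such as the powers in Efron's cholesterol example. Cross-validated tuning is not in general of the form (2.1).

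Finally, Corollary 1 compares root mean squares, and it does not imply nominal coverage when $s$ is nonlinear. The interval justified by Corollary 2(c) is for $\theta=Es$ and makes no allowance for bias.

## REFERENCES

Ball, K., Barthe, F., and Naor, A. (2003), "Entropy Jumps in the Presence of a Spectral Gap," *Duke Mathematical Journal*, 119, 41–63.

Bobkov, S., and Ledoux, M. (1997), "Poincaré's Inequalities and Talagrand's Concentration Phenomenon for the Exponential Distribution," *Probability Theory and Related Fields*, 107, 383–400.

——— (2000), "From Brunn–Minkowski to Brascamp–Lieb and to Logarithmic Sobolev Inequalities," *Geometric and Functional Analysis*, 10, 1028–1052.

Brascamp, H. J., and Lieb, E. H. (1976), "On Extensions of the Brunn–Minkowski and Prékopa–Leindler Theorems, Including Inequalities for Log Concave Functions, and With an Application to the Diffusion Equation," *Journal of Functional Analysis*, 22, 366–389.

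Breiman, L. (1996), "Bagging Predictors," *Machine Learning*, 24, 123–140.

Bühlmann, P., and Yu, B. (2002), "Analyzing Bagging," *The Annals of Statistics*, 30, 927–961.

Efron, B. (2014), "Estimation and Accuracy After Model Selection" (with discussion and rejoinder), *Journal of the American Statistical Association*, 109, 991–1022.

Efron, B., and Stein, C. (1981), "The Jackknife Estimate of Variance," *The Annals of Statistics*, 9, 586–596.

El Karoui, N., and Purdom, E. (2018), "Can We Trust the Bootstrap in High-Dimensions? The Case of Linear Models," *Journal of Machine Learning Research*, 19(5), 1–66.

Joag-Dev, K., and Proschan, F. (1983), "Negative Association of Random Variables With Applications," *The Annals of Statistics*, 11, 286–295.

Johnson, O., and Barron, A. (2004), "Fisher Information Inequalities and the Central Limit Theorem," *Probability Theory and Related Fields*, 129, 391–409.

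Juergens, J. R. (2025), "Jackknife Variance Estimation for Hájek-Dominated Generalized U-Statistics," arXiv:2509.12356.

Kabaila, P., and Wijethunga, C. (2019), "On Confidence Intervals Centered on Bootstrap Smoothed Estimators," arXiv:1903.06552.

Peng, W., Mentch, L., and Stefanski, L. (2026), "Bias, Consistency, and Alternative Perspectives of the Infinitesimal Jackknife," *Statistica Sinica*, 36, 561–582; arXiv:2106.05918.

RoyChowdhury, A., and Lam, H. (2026), "Enhancing Statistical-Computational Balance in Uncertainty Quantification of Bagging: A Cheap Bootstrap Approach," arXiv:2610.16243.

Shao, Q.-M. (2000), "A Comparison Theorem on Moment Inequalities Between Negatively Associated and Independent Random Variables," *Journal of Theoretical Probability*, 13, 343–356.

Soloff, J. A., Barber, R. F., and Willett, R. (2024), "Bagging Provides Assumption-Free Stability," *Journal of Machine Learning Research*, 25; arXiv:2301.12600.

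Wager, S., and Athey, S. (2018), "Estimation and Inference of Heterogeneous Treatment Effects Using Random Forests," *Journal of the American Statistical Association*, 113, 1228–1242.

Wager, S., Hastie, T., and Efron, B. (2014), "Confidence Intervals for Random Forests: The Jackknife and the Infinitesimal Jackknife," *Journal of Machine Learning Research*, 15, 1625–1651.

Wang, L., Sherwood, B., and Li, R. (2014), Comment on Efron (2014), *Journal of the American Statistical Association*, 109, 1007–1010.
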